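# Clock Invariance and Robustness of Tests for Step-Stress Models under Exponential Lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step-stress life test with Type-I censoring produces exact failure times and a count of survivors. Robust tests for such data have recently been built from a density power divergence that adds a continuous part to a discrete part. The two parts have different physical dimensions. Does the verdict then depend on the clock that records the failures, and can any robust divergence avoid this? We first obtain the limiting probability that the Z-type and Rao-type tests change their decision with the unit of time. It exceeds the nominal level in the design on which the tests were first studied. We then determine all strictly proper losses whose estimators are equivariant under the changes of clock generated by the cumulative exposure model. They form an infinite-dimensional family, but none is much more robust than maximum likelihood. In every design, their sensitivity for the stress coefficient is more than 3/4 of that of the maximum likelihood estimator, and 3/4 cannot be replaced by 0.754. The barrier disappears when the loss may involve two units, and this leads to an invariant robust test in closed form.

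## 1 Introduction

Products that last for years are tested under raised stress, so that failures occur within a feasible time. In a step-stress accelerated life test (SSALT) the stress is raised at fixed instants, and the units still working at a final instant are censored. The stages are usually linked by the cumulative exposure (CE) model of Sedyakin (1966) and Nelson (1980). In that model stress changes only the speed at which a unit ages. A stress pattern is thus a piecewise linear change of clock.

The maximum likelihood estimator (MLE) does not depend on the clock, but anomalous units can distort it. The minimum density power divergence estimator (MDPDE) of Basu et al. (1998) was adapted to interval-monitored SSALTs by Balakrishnan et al. (2022). Jaenada, Millán and Pardo (2025, 2026a) extended it to exact failure times, where the observable law has a density and an atom. The same authors (2026b) derived Z-type and Rao-type tests from it. For purely continuous data, a change of unit multiplies the density power divergence (DPD) by a constant, and for counts it has no effect. In the mixed case it rescales one part and leaves the other alone.

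Invariance has been used before to single out divergences. Kanamori and Fujisawa (2014) characterized the affine invariant scores of a prescribed integral form for continuous data. The logarithmic score is characterized by locality (Bernardo, 1979) and, on finite alphabets, by invariance under sufficient reductions (Jiao et al., 2014). Du (2021) showed that several common scores can change their preferences under a transformation of the outcome, whereas the logarithmic score cannot. Proper scores for partly observed outcomes were constructed by Diks et al. (2011), Holzmann and Klar (2017) and Jonkers et al. (2026). These works do not determine the invariant losses for a mixed distribution, or how robust such losses can be.

In this paper we settle both points. The classification assumes no locality, integral form or smoothness, and it uses only order-preserving changes of clock. Its solutions go well beyond the likelihood. The main result, Theorem 7, shows that this freedom buys almost no robustness.

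Section 2 studies the effect of the unit of time on the DPD tests. Section 3 classifies the clock-invariant losses, and Section 4 bounds their robustness. Section 5 gives an invariant robust Z-type statistic. Section 6 contains a numerical study and Section 7 the conclusions. Proofs are in the Appendix.

## 2 The MDPDE and the unit of time

Each of $N$ independent units runs at stress $x_1$ on $I_1=(0,\tau_1)$ and at stress $x_2>x_1$ on $I_2=(\tau_1,\tau_2)$. We write $T$ for the observed time, with $T=\tau_2$ for a survivor. The hazard rate in stage $j$ is $\theta_j=1/\lambda_j$, where $\log\lambda_j=a_0+a_1x_j$. With $\tau_0=0$, put

$$\eta_j=\log\theta_j,\qquad z_j=\theta_j(\tau_j-\tau_{j-1}),\qquad S_0=1,\quad S_1=e^{-z_1},\quad S_2=e^{-z_1-z_2}.$$

The law $F_\eta$ of $T$ has a density $f$ on $I_1\cup I_2$ and mass $S_2$ at $\tau_2$. Let $\delta_j$ indicate failure in stage $j$, and let $s_j$ be $\theta_j$ times the time spent in that stage. The score vector $u$ has entries $u_j=\delta_j-s_j$.

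We test $H_0:a_1=d$. Here $a_1=-m^\top\eta/(x_2-x_1)$ with $m=(-1,1)^\top$, and this hypothesis does not involve the unit of time.

For $\beta>0$, the MDPDE of Jaenada et al. (2026b) minimizes the sample mean of

$$\int_0^{\tau_2} f^{1+\beta}+S_2^{1+\beta}-\Big(1+\frac1\beta\Big)\Big\{f(t)^\beta\mathbf 1_{\{t<\tau_2\}}+S_2^\beta\mathbf 1_{\{t=\tau_2\}}\Big\}.$$

Multiplying all times by $c$ replaces $f$ by $f/c$. Up to a common factor, this multiplies the two terms in $S_2$ by $w=c^\beta$. The estimating function and its sensitivity matrix become

$$\psi_w=\psi_0-wS_2^{1+\beta}\,Yz,\qquad J_w=J_0+wS_2^{1+\beta}zz^\top ,$$

where $z=(z_1,z_2)^\top$ and

$$\psi_0=\mathbf 1_{\{t<\tau_2\}}uf^\beta-\int_0^{\tau_2} uf^{1+\beta},\qquad J_0=\int_0^{\tau_2} uu^\top f^{1+\beta},\qquad Y=\frac{\mathbf 1_{\{t=\tau_2\}}}{S_2}-1 .$$

Define

$$X_0=m^\top J_0^{-1}\psi_0,\qquad X_1=X_0-\frac{m^\top J_0^{-1}z}{z^\top J_0^{-1}z}\,\big(Y+z^\top J_0^{-1}\psi_0\big),\qquad X_\nu=(1-\nu)X_0+\nu X_1,$$

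and let $\Phi=\arccos\operatorname{corr}(X_0,X_1)$.

Let $Z_N(c)$ and $R_N(c)$ be the Z-type and Rao-type statistics computed from the rescaled times. As usual, the unrestricted and restricted estimators are the consistent roots of their estimating equations. In the Rao-type statistic the score is normalized as the mean of $\psi_w$.

**Theorem 1.** *Let $\beta>0$ and let $H_0$ hold.*

*(i) Define $\nu\in(0,1)$ by $\nu/(1-\nu)=c^\beta S_2^{1+\beta}z^\top J_0^{-1}z$. Uniformly in $c>0$,*

$$Z_N(c)=-\frac{\sum_{i}X_\nu(T_i)}{\sqrt{N\operatorname{Var}X_\nu}}+o_P(1),\qquad R_N(c)=Z_N(c)^2+o_P(1).$$

*(ii) Let $\zeta$ be the upper $\alpha/2$ standard normal quantile, and put $K(x)=\exp\{-\zeta^2/(2\cos^2x)\}$. For either test at level $\alpha$,*

$$P(\text{rejection in some unit})\to\frac{\Phi}{\pi}e^{-\zeta^2/2}+\frac2\pi\int_0^{(\pi-\Phi)/2}K(x)\,dx,$$

$$P(\text{rejection in every unit})\to\frac2\pi\int_{\Phi/2}^{\pi/2}K(x)\,dx .$$

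*If $\Phi>0$, the first limit is above $\alpha$ and the second is below $\alpha$.*

*(iii) $\Phi>0$ if and only if $m^\top J_0^{-1}z\neq0$. For given $z_1,z_2$, this fails for at most one value of $\lambda_1/\lambda_2$.*

*Proof.* See Appendix.

**Remark 2.** One could agree to divide all times by $\tau_2$, but this only selects a clock. For example, under the CE model one may test $a_1=d$ directly. One may also stretch the second stage by the hypothesized acceleration factor and then test $a_1=0$. The likelihood treats these as one problem, while the DPD weights the second stage differently in the two.

## 3 Clock-invariant divergences

This section allows $k\ge1$ stages $I_j=(\tau_{j-1},\tau_j)$ and lifetimes that need not be exponential. Put $I_{k+1}=\{\tau_k\}$ and $\Omega=\bigcup_{j\le k+1}I_j$.

A *mixed law* $F$ on $\Omega$ has a density $f$ on the stages and an atom at $\tau_k$. We write $p_j(F)$ for the probability of $I_j$. For $j\le k$, we write $F_j$ for the conditional law on $I_j$ and $f_j=f/p_j(F)$ for its density. The law is *regular* if $f$ is right-continuous and, on each compact subinterval of a stage, is bounded away from $0$ and $\infty$ and has finitely many discontinuities.

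A *change of clock* is an increasing piecewise linear bijection $\varphi$ of $[0,\tau_k]$ that has finitely many vertices and is the identity near each $\tau_j$. These maps form a group $\Gamma$. If $T$ has distribution function $F$, then $\varphi^{-1}(T)$ has distribution function $F\circ\varphi$. This is the CE law obtained by inserting further stress steps.

Let $\mathcal F$ be any nonempty class of regular laws that is closed under $F\mapsto F\circ\varphi$. One example is the class $\mathcal E$ of exponential step-stress laws with arbitrarily many steps. The corresponding Weibull and lognormal classes are others.

A *loss* is a function $L:\mathcal F\times\Omega\to\mathbb R$ with two properties:

- $L(F,\cdot)$ is $G$-integrable for all $F,G\in\mathcal F$.
- For fixed $F$ and $t$, $L(F\circ\varphi,t)$ is a Borel function of the vertices of the graph of $\varphi$.

Its divergence is $d_L(G,F)=E_G\{L(F,T)-L(G,T)\}$. The loss is *strictly proper* if $d_L(G,F)>0$ whenever $F\ne G$ (Gneiting and Raftery, 2007). Such losses give Fisher consistent estimators in every submodel of $\mathcal F$ by minimizing a sample mean, as the DPD does.

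**Definition 3.** The loss $L$ is *clock-invariant* if, for all $\varphi\in\Gamma$, all $F,G\in\mathcal F$ and all finite samples,

$$\sum_iL(F,\varphi(t_i))\le\sum_iL(G,\varphi(t_i))\iff\sum_iL(F\circ\varphi,t_i)\le\sum_iL(G\circ\varphi,t_i).$$

Equivalently, the set of minimum loss estimates is equivariant in every submodel of $\mathcal F$. The value of the divergence is not assumed to be preserved.

**Theorem 4.** *Let $L$ be strictly proper and clock-invariant. There are constants $\kappa_1,\dots,\kappa_k>0$, a function $b$ and vectors $r(F)\in\mathbb R^{k+1}$ such that, for each $F\in\mathcal F$,*

$$L(F,t)=-\kappa_j\log f_j(t)+r_j(F)+b(t)\quad\text{for almost all }t\in I_j,\ j\le k,\qquad L(F,\tau_k)=r_{k+1}(F).\tag{1}$$

*Consequently, with $KL$ the Kullback–Leibler divergence,*

$$d_L(G,F)=\sum_{j=1}^k\kappa_j\,p_j(G)\,KL(G_j\|F_j)+\sum_{j=1}^{k+1}p_j(G)\{r_j(F)-r_j(G)\}.\tag{2}$$

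*The last sum is nonnegative. It is a Bregman divergence between the vectors $p(G)$ and $p(F)$.*

*Conversely, take any $\kappa_j>0$ and $b=0$, and let $r(F)$ be any strictly proper scoring rule for the $k+1$ cells, evaluated at $p(F)$. Then (1) defines a strictly proper clock-invariant loss, provided it is integrable. It always is on $\mathcal E$.*

*Proof.* See Appendix.

The likelihood is the case $\kappa_j=1$, $r_j=-\log p_j$. Another solution applies the DPD to the counts and the conditional likelihood within each stage. Sums of a conditional score and a score for a region appear in Holzmann and Klar (2017). The content of Theorem 4 is that invariance forces this form.

From now on $k=2$ and $\mathcal F$ contains the laws $F_\eta$. In this model $\log f_j$ is affine in $t$, so (1) has the following immediate consequence.

**Proposition 5.** *Let $L$ be strictly proper and clock-invariant, and let $G$ be a mixed law. The differences $E_G\{L(F_{\eta'},T)-L(F_\eta,T)\}$ depend on $G$ only through $p_j(G)$ and $\int_{I_j}t\,dG$, $j=1,2$.*

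Thus the estimator defined by the right side of (1) uses only the number of failures and the sum of the failure times in each stage. It cannot recognize an individual failure time as anomalous.

## 4 Robustness of clock-invariant estimators

Type-I censoring makes the influence function of the MLE bounded, so robustness has to be compared quantitatively.

**Definition 6.** Let $V$ be a functional estimating $m^\top\eta$. Its *sensitivity* at $F_\eta$ is

$$\omega(V)=\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}\sup\big\{|V(G)-V(F_\eta)|:\ G\text{ mixed},\ \|G-F_\eta\|_{TV}\le\varepsilon\big\},$$

where $\|G-F\|_{TV}=\sup_A|G(A)-F(A)|$.

If $V$ is differentiable in total variation, $\omega(V)$ is the essential supremum minus the essential infimum of its influence function. To first order, replacing a fraction $\varepsilon$ of the units can hide or create an effect of size $\omega\varepsilon$ in the associated Z-type test.

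The MLE has influence function $u_2/p_2-u_1/p_1$. It is largest just after $\tau_1$, and smallest either just after $0$ or at the atom. Hence

$$\omega_{ML}=e^{z_1}\left[\frac1{1-e^{-z_2}}+\max\left\{\frac{1+z_1}{e^{z_1}-1},\ \frac{z_2}{1-e^{-z_2}}\right\}\right].\tag{3}$$

The function $B(x)=(e^x-1-x)/x^2$ is increasing and equals $1$ at a point $z^*\in(1.79,1.80)$. Put $\bar B=\max(B,1)$ and

$$\omega_*=e^{z_1}\max\left\{\frac{1/z_1+1/z_2}{\bar B(z_1)},\ \frac{e^{z_2}}{z_2\bar B(z_2)}\right\}.$$

Let $V_L(G)$ be the value of $m^\top\eta$ at the minimizer of the expected loss under $G$.

**Theorem 7.** *(i) For every strictly proper clock-invariant loss $L$ and all $z_1,z_2>0$,*

$$\omega(V_L)\ \ge\ \omega_*\ >\ \tfrac34\,\omega_{ML}.$$

*As $z_2\to\infty$ with $z_1$ fixed, $\omega_*\sim\omega_{ML}\sim e^{z_1}z_2$.*

*(ii) If $z_1,z_2\le z^*$, the infimum of $\omega(V_L)$ over all such losses on $\mathcal E$ equals $\omega_*$. This is the sensitivity of the estimator that uses only the two failure counts. At $(z_1,z_2)=(0.5,1.25)$ we have $\omega_*<0.754\,\omega_{ML}$.*

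*(iii) If $z_1,z_2\le1$, every Fisher consistent functional $V$, invariant or not, has $\omega(V)\ge\omega_*$.*

*Proof.* See Appendix.

**Remark 8.** Suppose that in each stage at most $1-e^{-1}\approx63\%$ of the entering units fail. Then invariance costs nothing, but no estimator can lower the sensitivity of the MLE by a quarter, and a least sensitive one discards the exact failure times. Under light censoring the position is different. The sensitivity of every clock-invariant loss diverges at the same rate as that of the MLE, although bounded sensitivity is possible, as the next section shows.

## 5 An invariant Z-type statistic

Theorem 7 concerns losses that look at one unit at a time. For $\beta\ge0$, let $F^{[\beta]}$ have survival function $(1-F)^{1+\beta}$. For integer $\beta$ this is the law of a series system of $1+\beta$ units. Consider the divergence

$$d^*_\beta(G,F)=KL\big(G^{[\beta]}\,\|\,F^{[\beta]}\big).$$

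It vanishes only when $G=F$, and changes of clock leave it unchanged. For $\beta=1$ it comes from a loss of two units, namely the negative log-likelihood of their minimum.

The law $F_\eta^{[\beta]}$ is again an exponential step-stress law, with hazard rates $(1+\beta)\theta_j$. The minimizer is therefore explicit.

**Definition 9.** Let $\hat S(t)$ be the fraction of units working at time $t$. The *series-system estimator* is

$$\hat\theta_j=\frac{\hat S(\tau_{j-1})^{1+\beta}-\hat S(\tau_j)^{1+\beta}}{(1+\beta)\int_{I_j}\hat S(t)^{1+\beta}\,dt},\qquad j=1,2 .$$

It exists whenever both stages contain a failure, and it is the MLE for $\beta=0$. It is a version of the weighted hazard likelihood estimators of Hjort (1992), with the weights of Harrington and Fleming (1982). The weighting is not new. Its role here is to show that Theorem 7 does not extend to losses of two units.

Write $D_\gamma(x)=(1-e^{-\gamma x})/\gamma$ and $D_0(x)=x$, and put

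$$\sigma_j^2=\frac{D_{1+2\beta}(z_j)}{S_{j-1}D_{1+\beta}(z_j)^2}.$$

**Theorem 10.** *With $\hat\sigma_j^2$ evaluated at $\hat\theta$, the statistic*

$$Z_N^*=\sqrt N\ \frac{\log(\hat\theta_1/\hat\theta_2)-(x_2-x_1)d}{\sqrt{\hat\sigma_1^2+\hat\sigma_2^2}}$$

*does not depend on the unit of time and is asymptotically standard normal under $H_0$. The sensitivity of the estimator is*

$$\omega_\beta=\frac{1}{S_1D_{1+\beta}(z_2)}+\max\left\{\frac{1+D_\beta(z_1)}{D_{1+\beta}(z_1)},\ \frac{D_\beta(z_2)}{S_1D_{1+\beta}(z_2)}\right\}.$$

*For $\beta>0$ it stays bounded as $z_2\to\infty$, so $\omega_\beta/\omega_*\to0$.*

*Proof.* See Appendix.

## 6 Numerical Study

We evaluate the formulas at $\beta=1$ in the simulation design of Jaenada et al. (2026b). That design has $x_1=1$, $x_2=2$, $\tau_1=9$, $\tau_2=24.55$ and $(a_0,a_1)=(3.65,-1.15)$, so $z_1=0.739$ and $z_2=4.031$. All values below are asymptotic, and no simulation is involved.

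We find $\operatorname{Var}X_0=5.91$, $\operatorname{Var}X_1=5.32$ and $\operatorname{Cov}(X_0,X_1)=3.65$, which give $\Phi=0.862$. At the 5% level, a true hypothesis is rejected in some unit with probability 9.0%, and in every unit with probability 1.4%. The verdict therefore depends on the unit with probability 7.6%. If the original unit is the hour, the Z-type statistics computed in hours and in minutes have correlation 0.78.

**Table 1.** Estimation of $m^\top\eta=-a_1$. The last column is the range of the influence function.

| Estimator | Efficiency | Influence of a survivor | Sensitivity |
|---|---|---|---|
| MLE | 100% | −7.2 | 10.7 |
| MDPDE, $c\to0$ | 68% | −0.9 | 9.3 |
| MDPDE, $c=1$ | 74% | −2.6 | 9.7 |
| MDPDE, $c=60$ | 81% | −14.9 | 19.0 |
| MDPDE, $c\to\infty$ | 76% | −16.8 | 20.5 |
| Series system | 85% | −2.8 | 8.3 |

In the original unit the MDPDE is less sensitive than the MLE. In a unit sixty times finer, a surviving unit moves it twice as far as it moves the MLE. The series-system estimator is better than all four versions of the MDPDE in both efficiency and sensitivity. It also falls below the bound $\omega_*=9.27$ for clock-invariant losses of one unit.

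## 7 Conclusions

For mixed step-stress data, the unit of time is a second tuning parameter of the DPD tests, and it can reverse their advantage over the likelihood. Choosing a different loss cannot remove the dependence on the clock while keeping a substantial gain in robustness. A strictly proper clock-invariant loss sees only the sufficient statistic of the model, and it lowers the sensitivity of the MLE by less than a quarter. A loss based on pairs of units escapes this restriction.

Theorem 4 covers non-exponential lifetimes and any number of stages. The constant in Theorem 7 is proved only for two exponential stages, and the smallest attainable sensitivity is identified only when $z_1,z_2\le z^*$. The analogous bound for Weibull lifetimes with unknown shape remains open.

## Appendix

### Proof of Theorem 1

(i) By the Sherman–Morrison formula,

$$\mathrm{IF}_w:=J_w^{-1}\psi_w=J_0^{-1}\psi_0-\nu\,\frac{J_0^{-1}z}{z^\top J_0^{-1}z}\,\big(Y+z^\top J_0^{-1}\psi_0\big).$$

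Hence $m^\top\mathrm{IF}_w=X_\nu$. The formula also shows that $\mathrm{IF}_w$ extends to $w/(1+w)\in[0,1]$. On compact sets of $\eta$, its first two derivatives in $\eta$ are bounded uniformly in $t$ and $w$.

For every $\eta$ we have $E\,\mathrm{IF}_w=0$ and $E(\mathrm{IF}_wu^\top)=I$, so $E\,\partial_\eta\mathrm{IF}_w=-I$. Moreover, $\mathrm{IF}_w$ is a linear combination of $Y$ and the entries of $\psi_0$, with bounded smooth coefficients. Therefore, uniformly in $w$, its sample mean $\overline{\mathrm{IF}}_w$ is $O_P(N^{-1/2})$ at the true $\eta$. Also uniformly in $w$, the Jacobian of this mean at $\eta'$ tends to $-I$ in probability as $N\to\infty$ and $\eta'\to\eta$.

By the inverse function theorem, with probability tending to one, the equation $\overline{\mathrm{IF}}_w=0$ has a unique root $\hat\eta$ in a fixed neighbourhood of $\eta$, for all $w$ at once. Uniformly in $w$,

$$\hat\eta-\eta=\overline{\mathrm{IF}}_w(\eta)+o_P(N^{-1/2}).$$

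The sandwich variance used in $Z_N(c)$ is $\operatorname{Var}X_\nu$ evaluated at $\hat\eta$. It is continuous, and it is positive because $E(X_\nu u)=m$. This gives the expansion of $Z_N(c)$.

Let $n=(1,1)^\top$. The restricted estimator $\tilde\eta$ makes the sample mean of $n^\top\psi_w/(n^\top J_wn)$ vanish on the null line. Since $n^\top z>0$, this function also extends to $w=\infty$. The same argument gives $\tilde\eta-\eta=O_P(N^{-1/2})$ uniformly in $w$.

The Rao-type statistic equals $N\{m^\top\overline{\mathrm{IF}}_w(\tilde\eta)\}^2/\operatorname{Var}X_\nu$, with the variance evaluated at $\tilde\eta$. Since $m^\top(\tilde\eta-\eta)=0$, a Taylor expansion gives $m^\top\overline{\mathrm{IF}}_w(\tilde\eta)=m^\top\overline{\mathrm{IF}}_w(\eta)+o_P(N^{-1/2})$. This completes (i).

(ii) By (i) and the bivariate central limit theorem, the limit process can be written $\rho\cos(\Theta-\phi)$. Here $\phi$ runs over $(-\Phi/2,\Phi/2)$ as $c$ varies, $\Theta$ is uniform and independent of $\rho$, and $P(\rho>x)=e^{-x^2/2}$. We proceed as in Hotelling (1939), reducing $\Theta$ modulo $\pi$ to $(-\pi/2,\pi/2)$. Then

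$$\sup_\phi|\cos(\Theta-\phi)|=\cos\{(|\Theta|-\Phi/2)_+\},\qquad \inf_\phi|\cos(\Theta-\phi)|=\{\cos(|\Theta|+\Phi/2)\}_+ .$$

Integrating over $\Theta$ gives the two limits. Both equal $\alpha$ at $\Phi=0$. The first is strictly increasing in $\Phi$ and the second is strictly decreasing.

(iii) Since $E(X_0u)=E(X_1u)=m$, the two variables are proportional only if they are equal. Put $y=J_0^{-1}z\ne0$. The variable $Y+y^\top\psi_0$ is not almost surely zero. Indeed, constancy on $I_1$ forces $y_1=0$, and constancy on $I_2$ then forces $y_2=0$. This proves the equivalence.

Finally, $\theta_1^{-\beta}J_0=\operatorname{diag}(\gamma,0)+(\theta_2/\theta_1)^\beta J'$, where $\gamma>0$ and $J'$ depend only on $z$ and $\beta$. Hence $\theta_1^{-\beta}m^\top\operatorname{adj}(J_0)z$ is an affine function of $(\theta_2/\theta_1)^\beta$ with constant term $\gamma z_2\neq0$. It has at most one zero. ∎

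### Two lemmas

For an open interval $J$, let $\Gamma(J)$ be the group of increasing piecewise linear bijections of $J$ with finitely many vertices that are the identity near both ends. Then $\Gamma=\prod_{j\le k}\Gamma(I_j)$. The first lemma is due to Epstein (1970), and we include a proof.

**Lemma 11.** *Every homomorphism $\chi:\Gamma(J)\to(\mathbb R,+)$ is zero.*

*Proof.* A *bump* is a map that is the identity outside an interval and has one vertex inside it. Suppose $\varphi$ has vertices $v_1<\dots<v_n$. Let $\gamma$ be the bump on $[v_1,v_n]$ that sends its vertex $v_2$ to $\varphi(v_2)$. Then $\gamma^{-1}\varphi$ has fewer vertices than $\varphi$. Hence bumps generate the group.

The *shape* $(x,x')\in(0,1)^2$ of a bump consists of the relative positions of its vertex and of the image of that vertex. Bumps of equal shape are conjugate. So $\chi$ is a function of the shape, and $\chi(x,x')+\chi(x',x'')=\chi(x,x'')$.

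In suitable affine coordinates, take bumps $\gamma_1$ and $\gamma_2$ of shape $(y,y')$ on $[0,1]$ and $[0,1/y']$. Then $\gamma_2^{-1}\gamma_1$ is the bump on $[y,1/y']$ that sends $1$ to $y/y'$, and $\chi$ vanishes on it. If $x+x'<1$, the choice $y=x'/(1-x)$, $y'=x/(1-x')$ gives this bump the shape $(x,x')$. Thus $\chi(x,x')=0$ when $x+x'<1$. In general, $\chi(x,x')=\chi(x,x'')+\chi(x'',x')=0$ for small $x''$. ∎

**Lemma 12.** *Let $F$ be regular and let $H=[h_1,h_2]\subset I_j$. Let $g$ on $H$ be bounded away from $0$ and $\infty$, with finitely many discontinuities and $\int_Hg=\int_Hf$. There are $\varphi_n\in\Gamma$, equal to the identity outside $H$, such that the densities $f^{(n)}$ of $F\circ\varphi_n$ converge to $g$ almost everywhere on $H$. These densities are uniformly bounded away from $0$ and $\infty$ on $H$.*

*Proof.* The map $\varphi(t)=F^{-1}\{F(h_1)+\int_{h_1}^tg\}$ is a bi-Lipschitz bijection of $H$. Outside a finite set it is continuously differentiable and $(f\circ\varphi)\varphi'=g$. Take its linear interpolants on grids whose mesh tends to zero. ∎

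### Proof of Theorem 4

*Step 1: loss differences are preserved.* Fix $\varphi$ and $F\ne G$, and put

$$\Delta(t)=L(F,\varphi(t))-L(G,\varphi(t)),\qquad \Delta'(t)=L(F\circ\varphi,t)-L(G\circ\varphi,t).$$

By strict propriety, $\Delta$ takes both signs. By invariance, the sums of $\Delta$ and of $\Delta'$ over any sample have the same sign. Suppose $\Delta(s)>0>\Delta(t)$. Samples made of copies of $s$ and $t$ show that $\Delta(s)/\Delta(t)=\Delta'(s)/\Delta'(t)$. Hence $\Delta'=\chi_{FG}\Delta$ for a constant $\chi_{FG}>0$.

For distinct $F,G,G'$, the three loss functions are not collinear. Otherwise one of them would be a convex combination of the other two, and taking its expectation under its own law would contradict strict propriety. Adding the identities for $(F,G)$ and $(G,G')$ therefore gives $\chi_{FG}=\chi_{GG'}=\chi_{FG'}$.

So the constant depends only on $\varphi$, and it is multiplicative in $\varphi$. Lemma 11, applied to its logarithm, shows that it equals $1$. Consequently

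$$C(\varphi,t)=L(F\circ\varphi,t)-L(F,\varphi(t))$$

does not depend on $F$, and

$$C(\varphi\circ\varphi_1,t)=C(\varphi,\varphi_1(t))+C(\varphi_1,t).\tag{4}$$

If $t\notin I_j$, then $C(\cdot,t)$ is a homomorphism on $\Gamma(I_j)$, so it vanishes there.

*Step 2: solving (4).* We use the standard reduction to a stabilizer. Fix $t_0\in I_j$. On the maps that fix $t_0$, $C(\cdot,t_0)$ is a homomorphism. By Lemma 11 it vanishes on the maps that are the identity near $t_0$. It is therefore an additive function of the logarithms of the two one-sided slopes at $t_0$. This function is Borel, hence linear. When both slopes equal $x$, write its value as $-\kappa_j\log x$.

For $t\in I_j$, choose $\sigma_t\in\Gamma(I_j)$ that is a translation near $t_0$ and sends $t_0$ to $t$, with vertices that are Borel in $t$. Put

$$b(t)=-C(\sigma_t,t_0)=L(F,t)-L(F\circ\sigma_t,t_0),$$

which is measurable. If $t$ is not a vertex of $\varphi$, the map $\sigma_{\varphi(t)}^{-1}\circ\varphi\circ\sigma_t$ fixes $t_0$ and has slope $\varphi'(t)$ there. By (4),

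$$C(\varphi,t)=b(t)-b(\varphi(t))-\kappa_j\log\varphi'(t).$$

Define $R_F=L(F,\cdot)+\kappa_j\log f_j-b$ on $I_j$. Then $R_{F\circ\varphi}=R_F\circ\varphi$ almost everywhere. Writing $R=R_F$, we obtain

$$L(F\circ\varphi,t)-L(F,t)=\kappa_j\log\frac{f(t)}{f(\varphi(t))\varphi'(t)}+R(\varphi(t))-R(t)\quad\text{a.e. on }I_j.\tag{5}$$

*Step 3: $R$ is locally integrable.* Fix $t_1\in I_j$ and a small $\epsilon>0$, and put $H=[t_1-\epsilon,t_1+\epsilon]$. For $|y|<\epsilon$, some $\varphi\in\Gamma$ is the translation by $y$ on $H$. By (5),

$$n(y)=\int_H|R(t+y)-R(t)|\,dt<\infty.$$

For large $M$, the sets $E=\{|y|<\epsilon:n(y)\le M\}$ and $H'=\{t\in H:|R(t)|\le M\}$ each omit measure less than $\epsilon/4$ from their interval. By Tonelli's theorem,

$$\int|R(x)|\,(\mathbf 1_E*\mathbf 1_{H'})(x)\,dx=\int_E\int_{H'}|R(t+y)|\,dt\,dy<\infty .$$

The convolution is at least $\epsilon$ when $|x-t_1|<\epsilon/2$. So $R$ is integrable near $t_1$.

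*Step 4: $R$ is constant.* Take $H$, $g$ and $\varphi_n$ as in Lemma 12. By Step 1, the losses of $F$ and $F\circ\varphi_n^{-1}$ agree outside $I_j$. Apply (5) with $\varphi=\varphi_n^{-1}$, integrate against $f$, and substitute $t=\varphi_n(x)$. This gives

$$0\le d_L(F,F\circ\varphi_n^{-1})=\kappa_j\int_Hf^{(n)}\log\frac{f^{(n)}}f+\int_HR\,(f^{(n)}-f).\tag{6}$$

By dominated convergence, the right side remains nonnegative with $g$ in place of $f^{(n)}$.

Take $g=f+\epsilon h$, where $h$ is a step function on $H$ with integral zero. The first term is then $O(\epsilon^2)$, and $\epsilon$ may have either sign. Hence $\int_HRh=0$. It follows that $R$ is almost everywhere equal to a constant $r_j(F)$ on $I_j$.

Now the identity in (6), applied to any map in $\Gamma(I_j)$ other than the identity, and strict propriety give $\kappa_j>0$. Putting $r_{k+1}(F)=L(F,\tau_k)$ proves (1). Steps 1 and 2 also give $r(F\circ\varphi)=r(F)$.

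*Step 5: the cell term.* Since $L(F,\cdot)-L(G,\cdot)$ is $G$-integrable, each $KL(G_j\|F_j)$ is finite and (2) holds.

Replacing $F$ by $F\circ\varphi$ does not change the last sum in (2). Choose compact intervals $H_j\subset I_j$. On $H_j$, apply Lemma 12 to the multiple of the density of $G$ that has mass $F(H_j)$. The $j$th Kullback–Leibler divergence then tends to

$$\int_{I_j\setminus H_j}g_j\log\frac{g_j}{f_j}+G_j(H_j)\log\frac{G_j(H_j)}{F_j(H_j)},$$

which tends to $0$ as $H_j\uparrow I_j$. Since $d_L\ge0$, the last sum in (2) is nonnegative.

Thus the concave function $q\mapsto\inf_Fq^\top r(F)$ takes the value $p(G)^\top r(G)$ at $p(G)$, and $r(G)$ is a supergradient there. The last sum in (2) is the associated Bregman divergence.

For the converse, strict propriety follows from (2). A change of clock preserves $p(F)$ and multiplies every $f_j$ by the same right derivative, which cancels in loss differences. ∎

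### Proof of Theorem 7

*The bound $\omega(V_L)\ge\omega_*$.* We adapt the two-point argument of He and Simpson (1993), matching moments instead of laws.

Consider the functions on $\Omega$ that are affine on each stage. They have a basis $\ell_1,\dots,\ell_5$ in which $\ell_i$ equals $1$ at the $i$th of the points $0+$, $\tau_1-$, $\tau_1+$, $\tau_2-$, $\tau_2$ and $0$ at the other four. Put $\pi(G)=(E_G\ell_i)_{i\le5}$. By Proposition 5 and strict propriety, $\pi(G)=\pi(F_{\eta'})$ implies $V_L(G)=m^\top\eta'$.

Fix a direction $v$, and let $\dot\pi$ be the derivative of $\pi(F_{\eta+hv})$ at $h=0$. For $i\le4$, let $P_i$ be uniform on a short interval adjoining the $i$th point. Let $P_5$ be the point mass at $\tau_2$. The matrix $\Pi$ with columns $\pi(P_i)$ has column sums one, and it tends to the identity as the intervals shrink. Put

$$G_h=F_\eta+\sum_i\alpha_iP_i,\qquad\alpha=\Pi^{-1}\{\pi(F_{\eta+hv})-\pi(F_\eta)\}.$$

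Then $\sum_i\alpha_i=0$, and $G_h$ is a mixed law for small $h$. It satisfies

$$V_L(G_h)-V_L(F_\eta)=h\,m^\top v,\qquad\|G_h-F_\eta\|_{TV}=\sum_i(\alpha_i)_+.$$

Letting $h\downarrow0$ and then shrinking the intervals gives

$$\omega(V_L)\ge\frac{m^\top v}{\sum_i(\dot\pi_i)_+}.\tag{7}$$

The tail sums $Q_i=\sum_{l>i}\pi_l$, $i=1,\dots,4$, are

$$\frac{1-e^{-z_1}}{z_1},\qquad S_1,\qquad S_1\frac{1-e^{-z_2}}{z_2},\qquad S_2 .$$

The denominator in (7) is the total ascent of the sequence $(0,q_1,\dots,q_4,0)$, where $q_i=-\dot Q_i$. We use the identity

$$\frac{d}{dx}\frac{1-e^{-x}}{x}=-\int_0^1ye^{-xy}\,dy=-e^{-x}B(x).$$

For $v=(0,1)^\top$ we get $q=z_2S_2\,(0,0,B(z_2),1)$, with total ascent $z_2S_2\bar B(z_2)$.

For $v=(-1/z_1,1/z_2)^\top$ we get

$$q=-S_1\Big(B(z_1),\ 1,\ \int_0^1(1-y)e^{-z_2y}\,dy,\ 0\Big),$$

with total ascent $S_1\bar B(z_1)$. These two cases of (7) give $\omega(V_L)\ge\omega_*$.

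*The bound $\omega_*>\frac34\omega_{ML}$.* Put

$$W=e^{-z_1}\omega_*,\qquad A(x)=1-(1+x)e^{-x},\qquad M(x)=xe^{-x}\bar B(x).$$

Then $W\ge1/M(z_2)$. We have $M(x)=xe^{-x}$ for $x\le z^*$ and $M(x)=A(x)/x$ for $x\ge z^*$. The derivative of $A(x)/x$ is $e^{-x}\{1-B(x)\}$, so $M(x)\le z^*e^{-z^*}<0.3$ for $x\ge z^*$.

Suppose first that the maximum in (3) is its second entry. It suffices to show that $(1+x)M(x)/(1-e^{-x})<4/3$ for all $x>0$.

- For $x\le z^*$, the left side is at most $(1+x)/(1+x/2+x^2/6)$. This is below $4/3$ because $1-x+2x^2/3>0$.
- For $x>z^*$, it equals $(1+1/x)\mu(x)$, where $\mu(x)=1-x/(e^x-1)$ is increasing and less than $1$. This is below $4/3$ for $x\ge3$. For $x<3$ it is at most $(1+1/1.79)\mu(3)<1.32$.

Suppose now that the first entry is the larger one. It then exceeds $1$, which forces $z_1<z^*$. Hence $W\ge1/z_1+1/z_2$. The inequality $\coth y\le1/y+y/3$ gives $1/(e^x-1)\le1/x-1/2+x/12$. Therefore

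$$e^{-z_1}\omega_{ML}\le W+\tfrac1{12}\big(12-5z_1+z_1^2+z_2\big).$$

We must show that $12-5z_1+z_1^2+z_2<4W$. We have $4W\ge1/z_1+1/z_2+3/M(z_2)$, and

$$\frac1{z_1}+5z_1-z_1^2-\frac{17}4=\frac{(z_1-1/2)^2(4-z_1)}{z_1}\ge0 .$$

It remains to check that $\Xi(x)=1/x+3/M(x)-x$ exceeds $31/4$ for all $x>0$.

- For $x\le1$, $\Xi\ge3e>8$.
- For $1\le x\le z^*$, the inequality $e^x\ge e(1+x^2)/2$ gives $\Xi\ge(3e/2+1)/x+(3e/2-1)x\ge2\sqrt{9e^2/4-1}>7.9$.
- For $z^*\le x\le2.4$, $\Xi\ge10+1/2.4-2.4>8$.
- For $2.4\le x\le4$, $A$ is concave, and its tangent at $3$ gives $A(x)\le0.15(x+2.4)$. So $\Xi\ge1/4+20x/(x+2.4)-x$. This concave function is at least $7.85$ at both endpoints.
- For $x\ge4$, $A<1$ gives $\Xi>2x\ge8$.

The asymptotic equivalence in (i) follows from (3) and $M(x)\sim1/x$.

*Part (ii).* The count estimator takes $z_1=-\log(1-p_1)$ and $z_2=\log\{(1-p_1)/p_3\}$. On $I_1$, on $I_2$ and at the atom, its influence function for $m^\top\eta$ takes the values

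$$-\frac1{z_1},\qquad y:=-\frac1{z_1}+\frac{1/z_1+1/z_2}{S_1},\qquad y-\frac1{z_2S_2}.$$

Its range is $e^{z_1}\max\{1/z_1+1/z_2,\ e^{z_2}/z_2\}$, which equals $\omega_*$ when $z_1,z_2\le z^*$.

Take $\kappa_1=\kappa_2=\kappa$ and $r_j=-\log p_j$ in (1). The expected loss is a smooth function of $(\eta',\pi(G),\kappa)$. For $\pi(G)$ near $\pi(F_\eta)$, its cell term tends uniformly to infinity as $\eta'$ leaves compact sets. Its conditional term is uniformly bounded below, because the conditional means stay inside the stages. The minimizer is therefore near $\eta$.

The Hessian at the model is positive definite for every $\kappa\ge0$. By the implicit function theorem, $V_L$ is a smooth function of $\pi(G)$, and its influence function tends uniformly to that of the count estimator as $\kappa\downarrow0$. Hence the infimum is $\omega_*$.

At $(z_1,z_2)=(0.5,1.25)$, we have $e^{-z_1}\omega_*=2.8$ and $e^{-z_1}\omega_{ML}=3.7137\ldots$, so their ratio is below $0.754$.

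*Part (iii).* Take $G=F_{\eta+hv}$ itself. As $h\downarrow0$, $\|G-F_\eta\|_{TV}/h$ tends to the total ascent of $q(t)=\partial_hF_{\eta+hv}(t)|_{h=0}$ on $[0,\tau_2]$, where $q(\tau_2)=0$.

For $v=(0,1)^\top$, $q$ vanishes on $I_1$ and equals $S_1s_2e^{-s_2}$ on $I_2$. It increases there because $z_2\le1$, so the ascent is $z_2S_2$.

For $v=(-1/z_1,1/z_2)^\top$, $q=-s_1e^{-s_1}/z_1$ decreases to $-S_1$ on $I_1$, because $z_1\le1$. Then $q=-S_1(1-s_2/z_2)e^{-s_2}$ increases to $0$ on $I_2$. The ascent is $S_1$.

Fisher consistency now gives the same two bounds as before. ∎

### Proof of Theorem 10

A change of unit divides both $\hat\theta_j$ by $c$ and leaves the estimates of $z_j$ unchanged. Hence $Z_N^*$ is unchanged.

Let $S$ be the true survival function, with $S(\tau_2)=S_2>0$. The functional $\log\theta_j$ of Definition 9 is Fisher consistent and Fréchet differentiable at $S$ in the supremum norm. Its derivative in the direction $h$ is

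$$\frac{S_{j-1}^\beta h(\tau_{j-1})-S_j^\beta h(\tau_j)-(1+\beta)\theta_j\int_{I_j}S^\beta h}{S_{j-1}^{1+\beta}D_{1+\beta}(z_j)} .$$

This vanishes at $h=S$. Taking for $h$ the indicator that one unit is still working gives the influence function

$$\xi_j=\frac{\delta_je^{-\beta s_j}-D_\beta(s_j)}{S_{j-1}D_{1+\beta}(z_j)} .$$

The numerator is the integral of $e^{-\beta\theta_j(t-\tau_{j-1})}$ over $I_j$ with respect to the counting process martingale of the unit. So $\xi_1$ and $\xi_2$ have mean zero, are uncorrelated, and have variances $\sigma_1^2$ and $\sigma_2^2$. Since $\|\hat S-S\|_\infty=O_P(N^{-1/2})$, the central limit theorem and Slutsky's theorem give the limit law.

Total variation dominates the supremum norm, so the sensitivity is the range of $\xi_2-\xi_1$. This function increases on $I_1$, jumps upward at $\tau_1$, decreases on $I_2$ and jumps downward at the atom. Subtracting from its value at $\tau_1+$ the smaller of its values at $0+$ and at $\tau_2$ gives $\omega_\beta$. The last assertion follows from $D_\beta\le1/\beta$ and Theorem 7(i). ∎
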